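\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\hP}{\widehat{P}}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hlam}{\widehat{\lambda}}
\newcommand{\Dmax}{D_{\max}}

\title{\bf A Short Proof of the Sub-optimality Bound for\\
Stochastic Control with a Baseline Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the performance theorem of Chow and
Ghavamzadeh, which bounds the sub-optimality of a safe policy computed from a
simulated Markov decision process (MDP). The statement needs one correction. It
is printed for returns in the real environment, whereas its proof concerns
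returns in the simulator, and a three-state example shows that the printed
version is false. We prove the corrected theorem with a bound at least four
times smaller, using neither strong duality nor Bellman residuals. We also show
that the printed upper bound holds whenever the Lagrange multiplier is at least
$1/3$.
\end{abstract}

\section{Introduction}\label{sec:intro}
In this paper, we revisit the main theorem of Chow and Ghavamzadeh \cite{CG}.
They consider a decision maker who has an inaccurate simulator and wishes to
replace a \emph{baseline} policy without lowering the real return. This need
arises in recommendation, medical treatment and marketing, where trying out a
poor policy is expensive. Their policy is a saddle point of a Lagrangian that
can be evaluated in the simulator, and the theorem that closes their Section~8
bounds its sub-optimality.

We keep their assumptions: the environment is a finite discounted MDP, a bound
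on the error of the simulated transitions is known, and a saddle point is given.
We make one change to the conclusion. The argument in \cite{CG} bounds the loss
in the objective of the control problem, which is the simulated return, but the
theorem displays the loss in real return. The displayed statement is false, so
we do not prove it as printed. We prove the bound on the objective in full, and
then give a valid form of the bound on the real return.

The proof in \cite{CG} is the only earlier one that we know. It derives strong
duality from a linear program and a minimax theorem, compares occupation
measures in an augmented MDP, bounds the loss through a Bellman residual, and
then estimates that residual. The sequels \cite{CPG,PCG} prove bounds for other
algorithms. The usual modern way to handle a tightened constraint is dual
sensitivity analysis, as in \cite[Lemma~13]{VYS}. Here it would require an
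estimate of how far the optimal policy violates the tightened constraint. We
avoid that step as well. The objective and the tightened constraint contain the
\emph{same} simulated return, and the upper bound follows by collecting its two
occurrences. The real dynamics enter only in checking safety, through the
simulation lemma. That lemma goes back to Kearns and Singh \cite{KS}, and
weighted forms like the one below appear in \cite[Lemma~6]{CG},
\cite[Lemma~2]{CPG} and \cite[Lemma~4.1]{MOPO}. Our passage to real returns is
the standard analysis of reward penalties: see \cite[Theorem~4]{CPG} and
\cite{MOPO} for a full penalty, and Buckman, Gelada and Bellemare
\cite[Theorem~3]{BGB} for a fractional one.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:problem} states the
problem and the bound, and Section~\ref{sec:aug} relates them to the augmented
MDP of \cite{CG}. Sections~\ref{sec:feas} and~\ref{sec:perf} contain the whole
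proof. Section~\ref{sec:real} treats real returns, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
The real and the simulated MDP share finite state and action spaces $\mathcal X$
and $\mathcal A$, a reward $r$ with $|r|\le R_{\max}$, a discount factor
$\gamma\in(0,1)$ and an initial distribution $P_0$. Their transition
probabilities $P$ and $\hP$ satisfy
\[
\|P(\cdot|x,a)-\hP(\cdot|x,a)\|_1\le e(x,a),
\qquad \forall (x,a)\in\mathcal X\times\mathcal A,
\]
for a known function $e$. Let $\Pi_S$ be the set of stationary randomized
policies. For $\mu\in\Pi_S$, let $J(\mu)$ and $\hJ(\mu)$ be the expectations of
$\sum_{k\ge0}\gamma^k r(x_k,a_k)$ under $P$ and $\hP$ respectively, with
$x_0\sim P_0$ and $a_k\sim\mu$. Define the \emph{penalty} of $\mu$ as
\[
D(\mu)=c\;\mathbb E_{\hP}\left[\sum_{k=0}^\infty\gamma^k e(x_k,a_k)
\,\Big|\, a_k\sim\mu,\,P_0\right],
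\qquad c=\frac{\gamma R_{\max}}{1-\gamma},
\]
and write $D_x(\mu)$ for the same quantity with $x_0=x$. Both lie in
$[0,\Dmax]$, where
\[
\Dmax=\frac{c}{1-\gamma}\max_{x,a}e(x,a).
\]

\section{Problem Formulation}\label{sec:problem}
Let $M_B$ be the real return of the baseline, and call $\mu$ \emph{safe} if
$J(\mu)\ge M_B$. As in \cite[Section~8]{CG}, let $\mu^*$ solve
\begin{equation}\label{eq:problem}
\max_{\mu\in\Pi_S}\ \hJ(\mu)\qquad\text{subject to}\qquad J(\mu)\ge M_B.
\end{equation}
The Lagrangian $L(\mu,\lambda)=\hJ(\mu)+\lambda(J(\mu)-M_B)$ involves the
unknown $P$, so it is replaced by
\begin{equation}\label{eq:Lhat}
\hL(\mu,\lambda)=\hJ(\mu)+\lambda\big(\hJ(\mu)-D(\mu)-M_B\big).
\end{equation}
Throughout, $(\hmu,\hlam)$ is a saddle point of $\hL$. That is, $\hlam\ge0$ and
\begin{equation}\label{eq:saddle}
\hL(\mu,\hlam)\le\hL(\hmu,\hlam)\le\hL(\hmu,\lambda),
\qquad\forall\mu,\ \forall\lambda\ge0.
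\end{equation}
In this notation, the right-hand side of the performance theorem of \cite{CG} is
exactly $\hlam K$, where
\begin{equation}\label{eq:K}
K=2D(\hmu)+\max_{x,a}\left\{\frac{2(1+\gamma)}{1-\gamma}D_x(\hmu)
+\frac{4c}{1-\gamma}e(x,a)\right\}\ \ge\ 2D(\hmu)+4\Dmax.
\end{equation}
The theorem is printed as
\begin{equation}\label{eq:printed}
0\le J(\mu^*)-J(\hmu)\le\hlam K.
\end{equation}
Its proof bounds the quantity
$\max_\mu\min_{\lambda\ge0}L(\mu,\lambda)-\min_{\lambda\ge0}L(\hmu,\lambda)$,
which is identified with $J(\mu^*)-J(\hmu)$ at the start of
\cite[Section~8]{CG}. However, $\min_{\lambda\ge0}L(\mu,\lambda)$ equals
$\hJ(\mu)$ when $\mu$ is safe and $-\infty$ otherwise. Since $\hmu$ is safe, the
statement addressed by that proof is
\begin{equation}\label{eq:target}
0\le\hJ(\mu^*)-\hJ(\hmu)\le\hlam K.
\end{equation}

\section{The Augmented MDP}\label{sec:aug}
In \cite{CG}, $\hL(\mu,\lambda)+\lambda M_B$ is written as the return of an MDP
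made of two disjoint copies of the simulator. A fair coin selects the copy at
time zero, and the rewards are $2r$ on copy $0$ and $2\lambda(r-ce)$ on copy
$1$. A stationary policy of this MDP is a pair
$\mu=(\mu_0,\mu_1)\in\Pi_S\times\Pi_S$, and
\begin{equation}\label{eq:pairs}
\hL(\mu,\lambda)=\hJ(\mu_0)+\lambda\big(\hJ(\mu_1)-D(\mu_1)-M_B\big).
\end{equation}
Likewise, problem \eqref{eq:problem} becomes the maximization of $\hJ(\mu_0)$
subject to $J(\mu_1)\ge M_B$. Requiring $\mu_0=\mu_1$ gives back
Section~\ref{sec:problem}. Both policy classes occur in \cite{CG}, so
Theorem~\ref{thm:main} covers both. Unless pairs are mentioned, policies belong
to $\Pi_S$.

\section{A Condition for Feasibility}\label{sec:feas}
The following lemma shows that $\hJ(\mu)-D(\mu)\ge M_B$ is sufficient for
safety.

\begin{lemma}[Simulation]\label{lem:sim}
Every $\mu\in\Pi_S$ satisfies $|J(\mu)-\hJ(\mu)|\le D(\mu)$.
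\end{lemma}
\begin{proof}
Let $r_\mu,e_\mu,P_\mu,\hP_\mu$ denote $r,e,P,\hP$ averaged over
$a\sim\mu(\cdot|x)$. Let $V=\sum_{k\ge0}\gamma^kP_\mu^k r_\mu$ be the real value
function, and put $\delta=\gamma(P_\mu-\hP_\mu)V$. Since
$\|V\|_\infty\le R_{\max}/(1-\gamma)$, we have $|\delta|\le c\,e_\mu$ at every
state. Now
\[
V=r_\mu+\gamma P_\mu V=r_\mu+\delta+\gamma\hP_\mu V,
\qquad\text{so}\qquad
V=\sum_{k=0}^\infty\gamma^k\hP_\mu^k(r_\mu+\delta).
\]
Average over $P_0$. The left side gives $J(\mu)$, the terms in $r_\mu$ give
$\hJ(\mu)$, and the terms in $\delta$ give at most $D(\mu)$ in absolute value.
\end{proof}

\section{Performance}\label{sec:perf}
We can now prove \eqref{eq:target} in a sharper form. Put
$\theta=\hlam/(1+\hlam)$.

\begin{theorem}[Performance]\label{thm:main}
For any saddle point $(\hmu,\hlam)$ of $\hL$, the policy $\hmu$ is safe and
\[
0\ \le\ \hJ(\mu^*)-\hJ(\hmu)\ \le\ \theta\big(D(\mu^*)-D(\hmu)\big)
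\ \le\ \frac{\hlam K}{4}.
\]
If policies range over all pairs instead, then $\hmu_1$ is safe and
$\hJ(\mu^*_0)-\hJ(\hmu_0)=0$.
\end{theorem}
\begin{proof}
The right inequality of \eqref{eq:saddle} with $\lambda=\hlam+1$ says that
$\hJ(\hmu)-D(\hmu)\ge M_B$. By Lemma~\ref{lem:sim}, $\hmu$ is safe, and hence
$\hJ(\hmu)\le\hJ(\mu^*)$.

Since $\hL(\mu,\hlam)=(1+\hlam)\hJ(\mu)-\hlam D(\mu)-\hlam M_B$, the left
inequality of \eqref{eq:saddle}, divided by $1+\hlam$, reads
\begin{equation}\label{eq:key}
\hJ(\mu)-\hJ(\hmu)\le\theta\big(D(\mu)-D(\hmu)\big),\qquad\forall\mu\in\Pi_S.
\end{equation}
Take $\mu=\mu^*$. The right side is at most $\hlam\Dmax$, which is at most
$\hlam K/4$ by \eqref{eq:K}.

For pairs, the first paragraph shows that $\hmu_1$ is safe and
$\hJ(\hmu_0)\le\hJ(\mu_0^*)$. By \eqref{eq:pairs}, the left inequality of
\eqref{eq:saddle} at $\mu=(\mu_0^*,\hmu_1)$ is the reverse inequality.
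\end{proof}

\section{Performance in the Real Environment}\label{sec:real}
We return to the printed statement \eqref{eq:printed}. We first show that it has
to be corrected, and then give a version that holds.

\begin{proposition}\label{prop:example}
Each inequality in \eqref{eq:printed} can fail, and the upper bound is not
restored by any constant factor. This is so both for $\Pi_S$ and for pairs.
\end{proposition}
\begin{proof}
Take $\gamma=1/2$ and $R_{\max}=1$, so that $c=1$. The initial state $x^0$ has
reward $0$. The other two states $x^\pm$ have rewards $\pm1$, are absorbing in
both models, and have $e=0$. An action at $x^0$ that leads to $x^\pm$ with
probabilities $(1\pm w)/2$ has return $w$, and two such distributions are at
$\ell_1$ distance $|w-w'|$. For $\varepsilon\in(0,1]$ and $v\in[-1,1]$, we may
therefore specify three actions at $x^0$ as follows:
\[
\begin{array}{c|ccc}
\text{action}&\text{simulated return}&\text{real return}&e\\\hline
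1&-1/4&-1/4&0\\
2&0&0&0\\
3&\varepsilon&v&1+\varepsilon
\end{array}
\]
The baseline plays action $1$, so $M_B=-1/4$. Moving probability from action $1$
to action $2$ raises $J$ and $\hJ$ without changing $D$. Thus neither $\mu^*$
nor any maximizer of $\hL(\cdot,\lambda)$ uses action $1$. Each remaining policy
is described by its probability $q$ of action $3$, and
\[
\hJ=\varepsilon q,\qquad J=vq,\qquad D=(1+\varepsilon)q,\qquad
\hL=\frac{\varepsilon}{4}+(\varepsilon-\lambda)\Big(q-\frac14\Big).
\]
The unique saddle point is $\widehat q=1/4$, $\hlam=\varepsilon$. By
\eqref{eq:K},
$K=(1+\varepsilon)\big(\tfrac12+\tfrac32+8\big)=10(1+\varepsilon)$.
\begin{itemize}
\item If $v=1$, every $q$ is safe and $q^*=1$. Then $J(\mu^*)-J(\hmu)=3/4$,
while $\hlam K=10\varepsilon(1+\varepsilon)$ tends to $0$ with $\varepsilon$.
\item If $v=-1/2$, safety means $q\le1/2$, and $q^*=1/2$. Then
$J(\mu^*)-J(\hmu)=-1/8<0$.
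\end{itemize}
For pairs, take $\varepsilon=0$ in the same table. Every $q$ now maximizes
$\hJ$. With the values of $\widehat q$ and $q^*$ above, the pair
$(\widehat q,\widehat q)$ and $\hlam=0$ form a saddle point, and $(q^*,q^*)$ is
optimal. Whichever component is run in the real environment, the two differences
are again $3/4$ and $-1/8$, while $\hlam K=0$.
\end{proof}

For $\varepsilon>0$, the middle inequality of Theorem~\ref{thm:main} is an
equality in this example: both sides equal $\varepsilon(q^*-1/4)$. The failure
of the printed upper bound is caused by the small multiplier, as the next result
shows.

\begin{theorem}[Real Performance]\label{thm:real}
For every $\mu\in\Pi_S$,
\[
J(\mu)-J(\hmu)\ \le\ (1+\theta)D(\mu)+(1-\theta)D(\hmu)
\ \le\ \max\{\hlam,1/3\}\,K.
\]
In particular, the upper bound in \eqref{eq:printed} holds as printed when
$\hlam\ge1/3$. In that case both inequalities in \eqref{eq:printed} hold if
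$\mu^*$ is replaced by an optimal policy of the real MDP.
\end{theorem}
\begin{proof}
The first inequality is \eqref{eq:key} combined with Lemma~\ref{lem:sim} for
$\mu$ and $\hmu$. For the second, write $d=D(\hmu)$ and
$m=\max\{\hlam,1/3\}$, so that $1\le3m$ and $\theta\le m$. The middle expression
is at most
\[
(\Dmax+d)+\theta(\Dmax-d)\le3m(\Dmax+d)+m(\Dmax-d)=m(4\Dmax+2d)\le mK.
\]
Finally, $J(\mu)-J(\hmu)\ge0$ when $\mu$ maximizes $J$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
The corrected performance theorem of \cite{CG} follows from the two inequalities
that define a saddle point. Optimality of the multiplier gives safety through
the simulation lemma, and optimality of the policy gives the upper bound after
division by $1+\hlam$. For real returns, the upper bound holds once $\hlam$ is
replaced by $\max\{\hlam,1/3\}$.

Natural next steps are 1) to find the smallest constant that can replace $1/3$,
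and 2) to obtain equally direct bounds for risk-sensitive objectives, where the
objective and the constraint no longer contain the same return.

\end{document}
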